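\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\fl}{f{}l}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\uu}{\bm u}
\newcommand*{\F}{\mathbb F}
\newcommand*{\K}{\mathbb K}
\newcommand*{\R}{\mathbb R}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\epsprod}{\varepsilon_{\mathtt{prod}}}
\newcommand*{\epsfin}{\varepsilon_{\mathtt{fin}}}
\newcommand*{\epsdiv}{\varepsilon_{\mathtt{div}}}
\newcommand*{\epsdot}{\varepsilon_{\mathtt{dot}}}
\newcommand*{\epsga}{\varepsilon_{\mathtt{gemm-add}}}
\newcommand*{\Acal}{\mathcal A}
\newcommand*{\LL}{\widehat{\mathcal L}}
\newcommand*{\UU}{\widehat{\mathcal U}}
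\newcommand*{\Lh}{\widehat L}
\newcommand*{\Uh}{\widehat U}

\title{The optimal accumulation factor in the modular rounding error analysis
of block LU factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The modular analysis of Carson, Ma, and Shao bounds the componentwise backward
error of right-looking LU factorization with \(p\) block columns by
\((1+\eps)(1-\uu)^{-(p-1)}-1\), where \(\eps\) is the accuracy of the kernels
and \(\uu\) is the unit roundoff.
We determine the best possible accumulation factor in this bound for binary
floating-point arithmetic without underflow or overflow.
If each update ends with a subtraction rounded to nearest, then
\((1-\uu)^{-k}\) can be replaced by \(2f_k/(f_k+1)\), where \(f_k\) is the
\(k\)th floating-point number after one.
This factor is less than two and at most \(1+k\uu\).
For every \(\eps>0\), every block size \(n_b\), and every \(p\geq2\), no smaller
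factor is valid for all kernels of accuracy \(\eps\).
For rounding toward zero the optimal factor is \(f_k\), which does grow
exponentially.
For real matrices, rounding to nearest, and kernels based on recursive
summation, we deduce the bound \(\min\{(n_b+p-1)\uu,\,3+4\uu\}\) with no
restriction on the dimension, and we show that the constant \(3\) is approached
up to \(O(\uu)\).
The modular bound also holds for complex and quaternion matrices.

\medskip
\textbf{Keywords:}
Rounding error analysis, LU factorization, backward error, low precision

\medskip
\textbf{AMS subject classifications (2020).} 65G50, 65F05
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The accuracy of a computed LU factorization of an \(m\times n\) matrix \(A\) is
usually measured by the smallest number \(\eta\) such that
\begin{equation}
\label{eq:eta}
\abs{\Lh\Uh-A}\leq\eta\,\abs{\Lh}\abs{\Uh}.
\end{equation}
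We call \(\eta\) the backward error.
The classical analysis~\cite{Higham2002,Wilkinson1963} gives
\(\eta\leq n\uu/(1-n\uu)\) if \(n\uu<1\), where \(\uu\) is the unit roundoff.
In IEEE half precision this condition already fails for \(n=2048\), and the
largest dense problems reach it in single precision~\cite{Higham2022}.
It is therefore natural to ask how large \(\eta\) can really be in an arbitrary
dimension, and how the answer depends on the kernels and on the rounding mode.

Carson, Ma, and Shao~\cite{CMS2026} recently gave an analysis of block LU
factorization that holds in every dimension and is modular, in that the kernels
enter only through their error constants.
Let \(n=pn_b\), where \(n_b\) is the block size, and let \(\eps\) bound the
constants of the matrix multiplication, the panel factorization, and the
triangular solver.
When the updates are added in the working precision, their main
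bound~\cite[Corollary~1]{CMS2026} for the right-looking algorithm reads
\begin{equation}
\label{eq:cms}
\eta\leq(1+\eps)(1+\gamma_{p-1})-1,
\qquad \gamma_k=(1-\uu)^{-k}-1.
\end{equation}
The same accumulation factor \(1+\gamma_k\) is used in the subsequent analysis
of block LU with Ozaki multiplication~\cite[Corollary~1]{CM2026}.
For standard real kernels, \eqref{eq:cms} becomes \(\eta\leq\gamma_{n_b+p}\).
This displays the benefit of blocking, observed earlier by Bientinesi and van de
Geijn~\cite{BG2011}, but it grows exponentially with \(n_b+p\).

Another line of work uses properties of rounding to nearest to remove terms of
higher order~\cite{JR2013,Rump2012}.
Rump and Jeannerod~\cite{RJ2014} proved \(\eta\leq n\uu\) for real matrices, and
\(\eta\leq(n-1)\uu\) for square ones, in every dimension and for every order of
evaluation.
Their bound does not reflect blocking or the accuracy of the kernels.
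Conversely, \cite[Section~3.3.6]{CMS2026} explains that the modular bound does
not yield it, because the kernel constants are multiplied together.
For a sum of \(k+1\) numbers, Mascarenhas~\cite{Mascarenhas2016} obtained the
sharp constant \(k\uu/(1+k\uu)\) when \(20k\uu\leq1\).
Lange and Rump~\cite{LR2019} proved it for any order of summation under a
necessary restriction of size \(1/\uu\) on \(k\).
They also gave linear bounds for summation trees of restricted height, and for
sums of restricted length under faithful rounding~\cite{LR2017}.

We show that the correct replacement for \(\gamma_k\) in~\eqref{eq:cms} is
\begin{equation}
\label{eq:tau}
\tau_k=\frac{f_k-1}{f_k+1},
\qquad f_k=\text{the \(k\)th floating-point number after \(1\)}.
\end{equation}
We work in binary arithmetic without underflow or overflow, and we assume that
each update ends with a subtraction rounded to nearest.
The kernels are otherwise arbitrary.
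Theorem~\ref{thm:main} then gives
\begin{equation}
\label{eq:new}
\eta\leq(1+\eps)(1+\tau_{p-1})-1
\end{equation}
for real, complex, and quaternion matrices.
Theorem~\ref{thm:optimal} shows that the right-hand side is the exact worst case
over all kernels of accuracy \(\eps\), for all \(\eps>0\), \(n_b\geq1\), and
\(p\geq2\).
Since \(\tau_k<1\), the backward error stays below \(1+2\eps\) however many
updates are made.
The two theorems also cover other rounding modes.
In particular, the optimal factor for rounding toward zero is
\(f_{p-1}\approx4^{(p-1)\uu}\).
Thus the rounding mode of the update decides whether exponential growth can
occur.

The bound~\eqref{eq:new} also reconciles modularity with linearity in \(\uu\).
For real kernels based on recursive summation and rounding to nearest, it gives
\(\eta\leq\min\{(n_b+p-1)\uu,\,3+4\uu\}\) in every dimension.
For \(n_b=\sqrt n\), the first entry is \((2\sqrt n-1)\uu\), compared with
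\((n-1)\uu\) in~\cite{RJ2014}.
For non-block right-looking elimination of a real square matrix with fused
multiply--adds, the worst case lies between \((1-4\uu)\tau_{n-1}\) and
\(\tau_n\).
Unlike~\cite{RJ2014}, these results concern the stated orders of evaluation.
When \((n_b+p)\uu\) is small, the gain over~\cite{CMS2026} consists of a few
units of \(\uu\) and the terms of higher order.
The large gains occur in the low-precision regime.

Our proof starts from the fact, central in~\cite{JR2013,Rump2012,RJ2014}, that
the error in adding \(x\) to a floating-point number is at most \(\abs x\).
The new step is to compare a whole sequence of updates with the iterates of the
map that sends a floating-point number to its successor.
Our extremal examples move through consecutive floating-point numbers, as does
\cite[Example~1]{Mascarenhas2016} between two powers of two.

Section~\ref{sec:model} describes the rounding model and the properties of
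\(\tau_k\).
Section~\ref{sec:analysis} states the bounds for block LU factorization, their
optimality, and their consequences for particular kernels.
The longer proofs are collected in the appendices.

\section{Basic Rounding Model}
\label{sec:model}

Let \(\F\) be the set of binary floating-point numbers with \(t\geq2\)
significant bits and an unbounded exponent range.
Put \(\uu=2^{-t}\) and \(N=1/(2\uu)\).
In increasing order, the positive elements of \(\F\) are the numbers \(f_k\),
\(k\in\mathbb Z\), given by
\begin{equation}
\label{eq:grid}
f_{jN+i}=2^j(1+2i\uu),\qquad j\in\mathbb Z,\quad 0\leq i\leq N.
\end{equation}
The gaps \(g_k=f_{k+1}-f_k\) are powers of two, do not decrease with \(k\), and
satisfy
\begin{equation}
\label{eq:gap}
\uu f_k<g_k\leq2\uu f_k.
\end{equation}
We define the nondecreasing function \(G\) on \([0,\infty)\) by \(G(0)=0\) and
\(G(z)=g_k\) for \(f_k\leq z<f_{k+1}\).

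A rounding is faithful if it fixes the elements of \(\F\) and sends every other
real number to one of its two neighbors in \(\F\).
For \(0\leq c\leq1\), we call a faithful rounding a \emph{\(c\)-rounding} if
\begin{equation}
\label{eq:c-rounding}
c\,\abs{\fl(z)-z}\leq\abs{f-z}\qquad\text{for all \(z\in\R\) and \(f\in\F\)}.
\end{equation}
The choice of neighbor may change from one operation to the next.
Rounding to nearest, with any rule for ties, is the case \(c=1\).
Directed and stochastic rounding are covered by \(c=0\).
Rounding to nearest first to \(t+d\) bits and then to \(t\) bits commits an error
of at most \(1/2+2^{-d-1}\) times the gap, so it has \(c=(2^d-1)/(2^d+1)\).
For \(k\geq0\) we extend~\eqref{eq:tau} to
\begin{equation}
\label{eq:tau-c}
\tau_k(c)=\frac{f_k-1}{cf_k+1},
\qquad\text{so that}\qquad
1+\tau_k(c)=\frac{(1+c)f_k}{cf_k+1},
\qquad \tau_k=\tau_k(1).
\end{equation}

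The first lemma contains all that we need to know about a single addition.

\begin{lemma}
\label{lem:one-step}
Let \(s\in\F\), \(x\in\R\), and \(s'=\fl(s+x)=s+x+e\), where \(\fl\) is a
\(c\)-rounding.
Then
\begin{equation}
\label{eq:one-step}
c\abs e\leq\abs x,
\qquad
(1+c)\abs e\leq G\bigl(\min\{\abs s,\abs{s'}\}+\abs x-c\abs e\bigr).
\end{equation}
Moreover, \((1+c)\abs e\leq2\uu\abs{s'}\).
\end{lemma}

\begin{proof}
Let \(z=s+x\).
The first inequality is~\eqref{eq:c-rounding} with \(f=s\).
The others are clear if \(e=0\), so by symmetry we may assume
\(f_k<z<f_{k+1}\).
If \(f\) is the neighbor of \(z\) other than \(s'\), then
\(g_k=\abs e+\abs{f-z}\geq(1+c)\abs e\).
Since \(s'\geq f_k\), the last assertion follows from~\eqref{eq:gap}.
It remains to see that the argument of \(G\) is at least \(f_k\).
We have \(\abs{s'}+\abs x-c\abs e\geq\abs{s'}\geq f_k\).
Also, \eqref{eq:c-rounding} with \(f=f_k\) gives
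\(\abs s+\abs x\geq z\geq f_k+c\abs e\).
\end{proof}

The next lemma provides the rules for calculating with \(\tau_k\).

\begin{lemma}
\label{lem:tau}
For all integers \(j\) and \(k\), we have \(f_{j+k}\leq f_jf_k\).
For integers \(j\), \(k\geq0\) and real \(0\leq\mu<1\),
\begin{align}
\tau_k&=\frac{k\uu}{1+k\uu}\qquad\text{if \(k\leq N\)},\label{eq:tau-small}\\
\tau_k+\tau_k^2&\leq k\uu,\label{eq:tau-quadratic}\\
(1+\mu)(1+\tau_j)(1+\tau_k)-1&\leq(j+k)\uu+\frac{\mu}{1-\mu}.
\label{eq:tau-linear}
\end{align}
\end{lemma}

\begin{proof}
Since \(f_{k+N}=2f_k\), it suffices to prove the first claim for
\(0\leq j,k<N\).
By~\eqref{eq:grid}, the difference \(f_jf_k-f_{j+k}\) equals
\((f_j-1)(f_k-1)\) if \(j+k\leq N\), and \((2-f_j)(2-f_k)\) otherwise.
Both products are nonnegative.
Equation~\eqref{eq:tau-small} is immediate from~\eqref{eq:grid}.

For~\eqref{eq:tau-quadratic}, let \(f=f_k\in[2^i,2^{i+1})\).
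Then \(2k\uu=i-1+2^{-i}f\) and \(\tau_k+\tau_k^2=2f(f-1)/(f+1)^2<2\).
This settles the case \(i\geq4\).
For \(i=0,1,2,3\), the quantity \(2^{i+1}(f+1)^2(k\uu-\tau_k-\tau_k^2)\) equals,
respectively,
\[
(f-1)^3,\qquad f(f-3)^2,\qquad f(f-5)^2+4,\qquad f(f-7)^2+16(f+1),
\]
and each of these is nonnegative.

Finally, let \(\sigma=\tau_j+\tau_k\).
Then \(\tau_j\tau_k\leq\sigma^2/4\), and \eqref{eq:tau-quadratic} gives
\((j+k)\uu\geq\sigma+\sigma^2/2\).
Hence the left-hand side of~\eqref{eq:tau-linear} exceeds \((j+k)\uu\) by at
most
\[
\mu+\mu\sigma-\frac{(1-\mu)\sigma^2}{4}
\leq\mu+\frac{\mu^2}{1-\mu}=\frac{\mu}{1-\mu}.\qedhere
\]
\end{proof}

\begin{remark}
Inequality~\eqref{eq:tau-linear} is what allows products of kernel bounds to
remain linear in \(\uu\).
A linearization of this kind for the constants \(k\uu/(1+k\uu)\) is given
in~\cite[Lemma~6]{Mascarenhas2016}.
\end{remark}

By~\eqref{eq:tau-quadratic}, we have \(\tau_k<k\uu<\gamma_k\) for \(k\geq1\).
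Table~\ref{tab:compare} compares the three quantities, and the following example
explains the form of \(\tau_k\).

\begin{table}[!tb]
\centering
\caption{The three error constants for \(\uu=2^{-11}\).
The values of \(\gamma_k\) are rounded.}
\label{tab:compare}
\medskip
\begin{tabular}{c|cccccc}
\hline
\(k\) & 512 & 1024 & 2048 & 4096 & 8192 & 16384\\
\hline
\(\gamma_k\) & 0.284 & 0.649 & 1.72 & 6.39 & 53.7 & 2986\\
\(k\uu\) & 0.25 & 0.5 & 1 & 2 & 4 & 8\\
\(\tau_k\) & 1/5 & 1/3 & 3/5 & 15/17 & 255/257 & 65535/65537\\
\hline
\end{tabular}
\end{table}

\begin{example}
\label{ex:descent}
Descent through consecutive floating-point numbers.
\end{example}

Round to nearest with ties toward zero.
Starting from \(f_r\), subtract \(g_{r-1}/2,\dotsc,g_0/2\) in turn.
Each subtraction moves down by a full gap, so the result is \(1\) and the total
error is \((f_r-1)/2\).
The result and the subtracted terms add up to \((f_r+1)/2\).
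The ratio of the error to this sum is \(\tau_r\).
For \(r=1/\uu\) it equals \(3/5\), whereas \(r\uu/(1+r\uu)=1/2\).

\section{Optimal Modular Rounding Error Analysis}
\label{sec:analysis}

In this section \(\K\) denotes the real numbers, the complex numbers, or the
quaternions, and \(\F_\K\) is the set of elements of \(\K\) whose real
components lie in \(\F\).
Sums in \(\K\) are rounded component by component.
We first analyze the computation of one entry, then the whole factorization, and
finally particular kernels.

\subsection{Error analysis for successive updates}
\label{sec:updates}

The key lemma says that no sequence of additions rounded to nearest is worse
than Example~\ref{ex:descent}.

\begin{lemma}[Successive additions]
\label{lem:chain}
Let \(r\geq0\), \(s_0\in\F_\K\), and \(x_1,\dotsc,x_r\in\K\).
Suppose that
\[
s_k=\fl(s_{k-1}+x_k)=s_{k-1}+x_k+e_k,\qquad 1\leq k\leq r,
\]
with \(c\)-roundings.
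Put \(X=\sum_k\abs{x_k}\) and \(E=\sum_ke_k\).
Then
\begin{equation}
\label{eq:chain}
c\abs E\leq X,
\qquad
\abs E\leq\tau_r(c)\bigl(\min\{\abs{s_0},\abs{s_r}\}+X\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:chain}.
\end{proof}

With \(\abs{s_0}\), the bound~\eqref{eq:chain} is a forward error bound for
recursive summation, which we use for matrix products.
For \(c=1\) and \(r\leq N\), its constant is that
of~\cite{LR2019,Mascarenhas2016}.
With \(\abs{s_r}\), it is a backward error bound.
We now add kernel errors to this second form.
Below, \(y_k\) stands for an exact product, \(\hat y_k\) for its computed value,
and \(z\) for the contribution of the panel factorization or triangular solve
that finishes the entry.

\begin{lemma}[One entry]
\label{lem:entry}
Let \(s_0\in\F_\K\) and \(s_k=\fl(s_{k-1}-\hat y_k)\) for \(1\leq k\leq r\),
with \(c\)-roundings.
Suppose that \(y_k\), \(\hat y_k\), \(z\in\K\) and \(W\), \(V\), \(\eps_1\),
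\(\eps_2\geq0\) satisfy
\[
\sum_k\abs{y_k}\leq W,\qquad
\sum_k\abs{\hat y_k-y_k}\leq\eps_1W,\qquad
\abs z\leq V,\qquad
\abs{z-s_r}\leq\eps_2V.
\]
Then \(\Delta=z+\sum_ky_k-s_0\) satisfies \(\abs\Delta\leq\theta\,(W+V)\) for
each of the following values of \(\theta\):
\begin{enumerate}
\item[(a)] \(\theta=(1+\max\{\eps_1,\eps_2\})(1+\tau_r(c))-1\);
\item[(b)] \(\theta=\max\{1+\eps_1,(1+\uu)(1+\eps_2)\}(1+\tau_{r-1})-1\),
if \(c=1\) and \(r\geq1\);
\item[(c)] \(\theta=\tau_{r+2}\), if \(c=1\), \(\eps_1=0\), and
\(\eps_2\leq\tau_1\).
\end{enumerate}
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:entry}.
\end{proof}

The same bounds hold when there are fewer than \(r\) updates, because one can
append updates with \(\hat y_k=y_k=0\).

\subsection{Error analysis for block LU factorization}
\label{sec:lu}

Let \(A\in\F_\K^{m\times n}\), where \(m=qn_b\), \(n=pn_b\), and
\(q\geq p\geq2\).
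We write \(\Acal\), \(\LL\), and \(\UU\) for \(A\), \(\Lh\), and \(\Uh\) when
they are indexed by blocks.
Algorithms~\ref{alg:right} and~\ref{alg:left} are the two variants studied
in~\cite{CMS2026}, under the names used there.
We always assume that they run to completion.
Pivoting is handled as usual, by applying the results to the permuted matrix.

\begin{algorithm}[!tb]
\caption{Right-looking block LU factorization}
\label{alg:right}
\begin{algorithmic}[1]
\FOR{\(i=1:p-1\)}
\STATE Factorize the panel \(\Acal_{i:q,i}\approx\LL_{i:q,i}\UU_{i,i}\).
\STATE Solve \(\LL_{i,i}\UU_{i,i+1:p}\approx\Acal_{i,i+1:p}\).
\STATE Update \(\Acal_{i+1:q,i+1:p}\) by the product
\(\LL_{i+1:q,i}\UU_{i,i+1:p}\).
\ENDFOR
\STATE Factorize the panel \(\Acal_{p:q,p}\approx\LL_{p:q,p}\UU_{p,p}\).
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!tb]
\caption{Left-looking block LU factorization}
\label{alg:left}
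\begin{algorithmic}[1]
\FOR{\(i=1:p-1\)}
\STATE Factorize the panel \(\Acal_{i:q,i}\approx\LL_{i:q,i}\UU_{i,i}\).
\STATE If \(i>1\), update \(\Acal_{i,i+1:p}\) by the product
\(\LL_{i,1:i-1}\UU_{1:i-1,i+1:p}\).
\STATE Solve \(\LL_{i,i}\UU_{i,i+1:p}\approx\Acal_{i,i+1:p}\).
\STATE Update \(\Acal_{i+1:q,i+1}\) by the product
\(\LL_{i+1:q,1:i}\UU_{1:i,i+1}\).
\ENDFOR
\STATE Factorize the panel \(\Acal_{p:q,p}\approx\LL_{p:q,p}\UU_{p,p}\).
\end{algorithmic}
\end{algorithm}

Table~\ref{tab:kernels} lists our assumptions.
The one addition to those of~\cite{CMS2026} is that an update forms the product
and then subtracts it with a \(c\)-rounding.
This is the evaluation order adopted in~\cite[Section~3.3.1]{CMS2026}.
The constant \(\epsprod\) covers the product alone, whereas the constant
\(\eps_{\mathtt{gemm}}\) used there also contains part of the subtraction error.
The computed products and factors may be held in any precision, and a fused
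multiply--add corresponds to \(\epsprod=0\).

\begin{table}[!tb]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Assumptions on the kernels.
Here \(C\) is the current block of the matrix, \(L\) and \(U\) are the computed
blocks involved, and \(\hat Y\) is their computed product.}
\label{tab:kernels}
\medskip
\begin{tabular}{cc}
\hline
Operation & Assumption\\
\hline
matrix product & \(\abs{\hat Y-LU}\leq\epsprod\abs L\abs U\)\\
update & \(C\leftarrow\fl(C-\hat Y)\), entrywise with \(c\)-roundings\\
panel factorization, triangular solve & \(\abs{LU-C}\leq\epsfin\abs L\abs U\)\\
\hline
\end{tabular}
\end{table}

\begin{theorem}[The modular bound]
\label{thm:main}
Suppose that the assumptions in Table~\ref{tab:kernels} hold, and let
\(\eps=\max\{\epsprod,\epsfin\}\).
Put \(r=p-1\) for Algorithm~\ref{alg:right} and \(r=1\) for
Algorithm~\ref{alg:left}.
Then the backward error~\eqref{eq:eta} satisfies
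\begin{equation}
\label{eq:main}
\eta\leq(1+\eps)\bigl(1+\tau_r(c)\bigr)-1.
\end{equation}
If the updates are rounded to nearest, then also
\begin{equation}
\label{eq:main-refined}
\eta\leq\max\bigl\{1+\epsprod,\,(1+\uu)(1+\epsfin)\bigr\}(1+\tau_{r-1})-1.
\end{equation}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}[Optimality]
\label{thm:optimal}
Let \(\K=\R\), \(m=n\), \(n_b\geq1\), \(p\geq2\), and
\(\epsprod=\epsfin=\eps\).
For either algorithm, the supremum of \(\eta\) over all matrices and all kernels
allowed by Table~\ref{tab:kernels} equals the right-hand side
of~\eqref{eq:main} in each of the following cases.
\begin{enumerate}
\item The updates are rounded to nearest \((c=1)\), with any given rule for
ties, and \(\eps>0\).
If ties are broken toward zero, then \(\eps=0\) is allowed as well, and the
supremum is attained.
\item The updates are rounded toward zero \((c=0)\), and \(\eps\geq0\).
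\item We have \(0<c<1\) and \(\eps\geq2\uu\), and the supremum is also taken
over all \(c\)-roundings.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:optimal}.
\end{proof}

For \(c=1\) and \(\eps<1\), combining~\eqref{eq:main}
with~\eqref{eq:tau-linear} gives
\[
\eta\leq\min\Bigl\{r\uu+\frac{\eps}{1-\eps},\;1+2\eps\Bigr\}.
\]
Thus the number of updates and the kernel error contribute additively in every
dimension.
For any \(c>0\), the accumulation factor \(1+\tau_r(c)\) stays below \(1+1/c\).
For rounding toward zero it equals \(f_r\), which is at least \(4^{r\uu}\)
by~\eqref{eq:grid} and convexity.

\begin{remark}
The proof of~\eqref{eq:main} uses only~\eqref{eq:one-step}, the monotonicity of
\(G\), and the fact that the \(r\)th iterate of \(z\mapsto z+G(z)\) is at most
\(f_rz\).
For real matrices, the weaker assumption \(\abs e\leq\epsga\abs s\)
of~\cite{CMS2026} implies~\eqref{eq:one-step} with \(c=0\) and
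\(G(z)=\epsga z/(1-\epsga)\).
Then \(f_r\) is replaced by \((1-\epsga)^{-r}\), and the same proof returns
\cite[Corollary~1]{CMS2026}.
\end{remark}

\subsection{Error bounds for particular kernels and arithmetic}
\label{sec:kernels}

From now on all real operations are rounded to nearest.
Let \(0\leq\mu<1\) be such that scalar multiplication and division in \(\F_\K\)
satisfy
\begin{equation}
\label{eq:mu}
\abs{\fl(xy)-xy}\leq\mu\abs x\abs y,
\qquad
\abs{\fl(xy^{-1})\,y-x}\leq\mu\abs{\fl(xy^{-1})}\abs y.
\end{equation}
By \emph{standard kernels} we mean the following.
Each entry of a matrix product is obtained by recursive summation of scalar
products.
The panel factorization and the triangular solver subtract scalar products from
an entry one at a time.
In both cases the inner index increases.
The matrix \(\Lh\) has a unit diagonal, and its subdiagonal entries are finished
by a division.
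In real arithmetic a multiplication may be fused with the next addition.

\begin{corollary}
\label{cor:standard}
With standard kernels, Algorithm~\ref{alg:right} satisfies
\begin{equation}
\label{eq:standard-right}
\eta\leq(1+\mu)(1+\tau_{n_b-1})(1+\tau_{p-1})-1
\leq(n_b+p-2)\uu+\frac{\mu}{1-\mu},
\end{equation}
and Algorithm~\ref{alg:left} satisfies
\begin{equation}
\label{eq:standard-left}
\eta\leq(1+\mu)(1+\tau_{n-n_b-1})(1+\tau_1)-1
\leq(n-n_b)\uu+\frac{\mu}{1-\mu}.
\end{equation}
\end{corollary}

\begin{proof}
Given in Appendix~\ref{app:standard}.
\end{proof}

\subsubsection{Error bounds for real arithmetic}

In real arithmetic \eqref{eq:mu} holds with \(\mu=\tau_1=\uu/(1+\uu)\), so that
\(\mu/(1-\mu)=\uu\).

\begin{corollary}
\label{cor:real}
Let \(A\) be real and let the kernels be standard.
\begin{enumerate}
\item Algorithm~\ref{alg:right} satisfies
\(\eta\leq\min\{(n_b+p-1)\uu,\,3+4\uu\}\), and Algorithm~\ref{alg:left}
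satisfies \(\eta\leq\min\{(n-n_b+1)\uu,\,1+4\uu\}\).
\item If \(m=n\) and \(n_b=1\), then Algorithm~\ref{alg:right} satisfies
\[
\eta\leq(1+\uu)(1+\tau_{n-2})-1\leq\min\{(n-1)\uu,\,1+2\uu\}.
\]
\item If \(m=n\), \(n_b=1\), and each update of an entry is a fused
multiply--add, then Algorithm~\ref{alg:right} satisfies \(\eta\leq\tau_n<1\).
\end{enumerate}
\end{corollary}

\begin{proof}
Given in Appendix~\ref{app:standard}.
\end{proof}

Table~\ref{tab:real} compares these bounds with the earlier ones.
Theorem~\ref{thm:optimal} allows the kernels to commit any error permitted by
Table~\ref{tab:kernels}.
The next theorem gives lower bounds for the standard kernels themselves.

\begin{table}[!tb]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Bounds on \(\eta\) for real square matrices and standard kernels.}
\label{tab:real}
\medskip
\begin{tabular}{c|c|c|c}
\hline
Algorithm & \cite{CMS2026} & \cite{RJ2014} & Corollary~\ref{cor:real}\\
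\hline
\ref{alg:right}, \(n_b=1\) & \(\gamma_{n+1}\) & \((n-1)\uu\)
& \((1+\uu)(1+\tau_{n-2})-1\)\\
\ref{alg:right}, \(n_b\geq2\) & \(\gamma_{n_b+p}\) & \((n-1)\uu\)
& \(\min\{(n_b+p-1)\uu,\,3+4\uu\}\)\\
\ref{alg:left}, \(n_b\geq2\) & \(\gamma_{n-n_b+2}\) & \((n-1)\uu\)
& \(\min\{(n-n_b+1)\uu,\,1+4\uu\}\)\\
\hline
\end{tabular}
\end{table}

\begin{theorem}[Lower bounds for standard kernels]
\label{thm:lower}
Let \(\eta^*\) be the supremum of \(\eta\) over \(A\in\F^{n\times n}\) for
Algorithm~\ref{alg:right} with standard kernels, with any rule for ties, and
with or without fused multiply--adds.
Then
\begin{align}
\eta^*&\geq\frac{1-2\uu}{1+2\uu}\,\tau_{n_b+p-2},\label{eq:lower-1}\\
1+\eta^*&\geq\frac{1}{(1+2\uu)^2}\cdot\frac{2}{1+f_{1-n_b}}\,(1+\tau_{p-1}).
\label{eq:lower-2}
\end{align}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:lower}.
\end{proof}

For \(n_b=1\) and fused multiply--adds, we obtain
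\((1-4\uu)\tau_{n-1}\leq\eta^*\leq\tau_n\) in every dimension.
For fixed \(n_b\) and \(p\) and \(\uu\to0\), the bound~\eqref{eq:lower-1} shows
that the coefficient \(n_b+p-1\) is too large by at most one.
If \(N\) divides \(n_b-1\), then \(2/(1+f_{1-n_b})=1+\tau_{n_b-1}\), so that
\eqref{eq:lower-2} matches the first bound in~\eqref{eq:standard-right} up to
\(O(\uu)\), uniformly in \(n_b\) and \(p\).
Finally, as \(n_b\), \(p\to\infty\), the lower bound for \(\eta^*\)
in~\eqref{eq:lower-2} tends to \(4(1+2\uu)^{-2}-1\geq3-16\uu\).
Hence, for small \(\uu\), the ranking of the two algorithms suggested by the
\(\gamma_k\) bounds is eventually reversed: the worst case is close to \(3\) for
Algorithm~\ref{alg:right} and at most \(1+4\uu\) for Algorithm~\ref{alg:left}.

\subsubsection{Error bounds for complex and quaternion arithmetic}

Suppose that products are evaluated from the usual formulas for their
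components, and quotients as \(x\bar y/\abs y^2\).
By~\cite[Lemmas~5 and~6]{CMS2026}, the relative errors of multiplication and
division are at most \(\sqrt2\gamma_2\) and \(\epsdiv=\sqrt2\gamma_5\) for
complex numbers, and at most \(2\gamma_4\) and \(\epsdiv=\gamma_{13}\) for
quaternions.
Assume \(\uu\leq2^{-8}\).
In both cases the division constant is the larger one, so \eqref{eq:mu} holds
with \(\mu=\epsdiv/(1-\epsdiv)\).
Since \(\gamma_k\leq k\uu/(1-k\uu)\), the quantity
\(\mu/(1-\mu)=\epsdiv/(1-2\epsdiv)\) is at most
\[
\frac{5\sqrt2\,\uu}{1-(5+10\sqrt2)\uu}\leq8\uu
\qquad\text{and}\qquad
\frac{13\uu}{1-39\uu}\leq16\uu,
\]
respectively.
For Algorithm~\ref{alg:right} with standard kernels,
Corollary~\ref{cor:standard} therefore gives, in every dimension,
\[
\eta\leq(n_b+p+6)\uu\quad\text{(complex)},
\qquad
\eta\leq(n_b+p+14)\uu\quad\text{(quaternion)}.
\]
For Algorithm~\ref{alg:left} the bounds are \((n-n_b+8)\uu\) and
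\((n-n_b+16)\uu\).

\subsubsection{Improved bounds based on accurate dot products}

Let \(A\) be real, and suppose that every dot product \(x^{\top}y\) is computed
with an error of at most \(\epsdot\abs x^{\top}\abs y\), where
\(\epsdot\geq2\uu\).
Suppose also that the panel factorization and the triangular solver form each
entry by one dot product, one subtraction, and at most one division.
Since \((1+\uu)(1+\tau_1)=1+2\uu\), Lemma~\ref{lem:entry}(b) with \(r=1\),
\(\eps_1=\epsdot\), and \(\eps_2=\tau_1\) shows that we may take
\(\epsfin=\epsdot\).
Then \eqref{eq:main-refined} yields
\[
\eta\leq(1+\uu)(1+\epsdot)(1+\tau_{r-1})-1.
\]
For compensated summation, \cite[Section~3.3.4]{CMS2026} uses
\(\epsdot=3\uu+O(n\uu^2)\).
With this value, our first-order bounds are \(3\uu\) for the panel
factorization, \(4\uu\) for Algorithm~\ref{alg:left}, and \((p+2)\uu\) for
Algorithm~\ref{alg:right}.
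The corresponding bounds in~\cite{CMS2026} are \(5\uu\), \(6\uu\), and
\((p+4)\uu\).

\section{Concluding Remarks}
\label{sec:conclusions}

We have determined the optimal accumulation factor in the modular backward error
bound for block LU factorization, for binary arithmetic with an unbounded
exponent range and the kernel assumptions of Table~\ref{tab:kernels}.
After \(r\) updates it is \(2f_r/(f_r+1)\) for rounding to nearest and \(f_r\)
for rounding toward zero.
In the first case the factor is bounded, and it is small enough that
substituting the bounds for standard kernels gives results that are linear in
\(\uu\) in every dimension.

A backward error bound close to one does not certify a useful factorization.
The lower bounds show that, in this regime, better guarantees require a
different algorithm or assumptions on the data, such as a limited range of
magnitudes.
We have not determined the exact value of \(\eta^*\) for standard kernels and a
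general block size, where the worst case depends on how the errors of the
products interact with those of the updates.

\begin{thebibliography}{99}

\bibitem{BG2011}
P.~Bientinesi and R.~A. van de Geijn.
Goal-oriented and modular stability analysis.
\emph{SIAM J. Matrix Anal. Appl.}, 32(1):286--308, 2011.

\bibitem{CM2026}
E.~Carson and Y.~Ma.
Adaptive accuracy-driven splitting in Ozaki matrix multiplication and
application to block LU factorization.
arXiv:2611.03158, 2026.

\bibitem{CMS2026}
E.~Carson, Y.~Ma, and M.~Shao.
A framework for trackable and modular rounding error analysis.
arXiv:2610.35420, 2026.

\bibitem{Higham2002}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, Philadelphia, second edition, 2002.

\bibitem{Higham2022}
N.~J. Higham.
Numerical stability of algorithms at extreme scale and low precisions.
In \emph{Proceedings of the International Congress of Mathematicians 2022}.
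EMS Press.

\bibitem{JR2013}
C.-P. Jeannerod and S.~M. Rump.
Improved error bounds for inner products in floating-point arithmetic.
\emph{SIAM J. Matrix Anal. Appl.}, 34(2):338--344, 2013.

\bibitem{JR2018}
C.-P. Jeannerod and S.~M. Rump.
On relative errors of floating-point operations: optimal bounds and
applications.
\emph{Math. Comp.}, 87:803--819, 2018.

\bibitem{LR2017}
M.~Lange and S.~M. Rump.
Error estimates for the summation of real numbers with application to
floating-point summation.
\emph{BIT}, 57:927--941, 2017.

\bibitem{LR2019}
M.~Lange and S.~M. Rump.
Sharp estimates for perturbation errors in summations.
\emph{Math. Comp.}, 88:349--368, 2019.

\bibitem{Mascarenhas2016}
W.~F. Mascarenhas.
Floating point numbers are real numbers.
arXiv:1605.09202, 2016.

\bibitem{Rump2012}
S.~M. Rump.
Error estimation of floating-point summation and dot product.
\emph{BIT}, 52:201--220, 2012.

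\bibitem{RJ2014}
S.~M. Rump and C.-P. Jeannerod.
Improved backward error bounds for LU and Cholesky factorizations.
\emph{SIAM J. Matrix Anal. Appl.}, 35(2):684--698, 2014.

\bibitem{Wilkinson1963}
J.~H. Wilkinson.
\emph{Rounding Errors in Algebraic Processes}.
Prentice-Hall, Englewood Cliffs, 1963.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:updates}}

\subsection{Proof for successive additions}
\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We begin with \(\K=\R\).
The inequality \(c\abs E\leq X\) follows by summing the first part
of~\eqref{eq:one-step}.

Let \(S(z)=z+G(z)\) for \(z\geq0\), and let \(S^k\) be its \(k\)th iterate.
Since \(G\) is nondecreasing, so is \(S\), and \(S(z)+d\leq S(z+d)\) for
\(d\geq0\).
By induction,
\begin{equation}
\label{eq:shift}
S^k(z)+d\leq S^k(z+d),\qquad z,d\geq0,\quad k\geq0.
\end{equation}
If \(z=f_j+\xi\) with \(0\leq\xi<g_j\), then \(S(z)=f_{j+1}+\xi\) and
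\(\xi<g_{j+1}\).
Hence \(S^r(z)=f_{j+r}+\xi\leq f_rf_j+\xi\) by Lemma~\ref{lem:tau}.
Together with \(f_r\geq1\) and \(S(0)=0\), this gives
\begin{equation}
\label{eq:growth}
S^r(z)\leq f_rz,\qquad z\geq0.
\end{equation}

Put \(d_k=\abs{x_k}-c\abs{e_k}\geq0\), and define
\[
P_k=\abs{s_0}+\sum_{j=1}^k\bigl(\abs{x_j}+\abs{e_j}\bigr),
\qquad
Q_k=\abs{s_0}+\sum_{j=1}^kd_j.
\]
Then \(\abs{s_k}\leq P_k\).
We claim that \(P_k\leq S^k(Q_k)\).
This is an equality for \(k=0\).
For \(k\geq1\), the second part of~\eqref{eq:one-step} gives
\((1+c)\abs{e_k}\leq G(P_{k-1}+d_k)\).
Using the induction hypothesis and then~\eqref{eq:shift}, we obtain
\[
P_k=P_{k-1}+d_k+(1+c)\abs{e_k}
\leq S(P_{k-1}+d_k)
\leq S\bigl(S^{k-1}(Q_{k-1})+d_k\bigr)
\leq S^k(Q_k).
\]
This proves the claim.
By~\eqref{eq:growth}, \(P_r\leq f_rQ_r\), that is,
\[
\abs{s_0}+X+\sum_k\abs{e_k}
\leq f_r\Bigl(\abs{s_0}+X-c\sum_k\abs{e_k}\Bigr).
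\]
Rearranging gives \(\sum_k\abs{e_k}\leq\tau_r(c)(\abs{s_0}+X)\).

This argument used only the recurrence and~\eqref{eq:one-step}.
The reversed sequence satisfies \(s_{k-1}=s_k+(-x_k)+(-e_k)\), and
\eqref{eq:one-step} is unchanged when \(s\) and \(s'\) are exchanged and \(x\)
and \(e\) change sign.
Hence the same bound holds with \(\abs{s_r}\) in place of \(\abs{s_0}\).

For general \(\K\), let a superscript \((l)\) denote the \(l\)th real component,
and let \(s\) be either \(s_0\) or \(s_r\).
The real case gives, for every \(l\),
\[
c\abs{E^{(l)}}\leq\sum_k\abs{x_k^{(l)}},
\qquad
\abs{E^{(l)}}\leq\tau_r(c)\Bigl(\abs{s^{(l)}}+\sum_k\abs{x_k^{(l)}}\Bigr).
\]
Taking Euclidean norms with respect to \(l\) and using the triangle inequality
proves~\eqref{eq:chain}.
\end{proof}

\subsection{Proof for one entry}
\label{app:entry}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
Write \(s_k=s_{k-1}-\hat y_k+e_k\) and \(E=\sum_ke_k\).
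Summing over \(k\) splits the error according to its three sources:
\[
\Delta=\sum_k(y_k-\hat y_k)+(z-s_r)+E.
\]
With \(X=\sum_k\abs{\hat y_k}\), the assumptions give
\begin{equation}
\label{eq:entry-basic}
\abs\Delta\leq\eps_1W+\eps_2V+\abs E,
\qquad X\leq(1+\eps_1)W,
\qquad\abs{s_r}\leq(1+\eps_2)V.
\end{equation}

(a) By Lemma~\ref{lem:chain}, \(\abs E\leq\tau_r(c)(X+\abs{s_r})\).
Substituting this into~\eqref{eq:entry-basic} gives
\[
\abs\Delta\leq\bigl((1+\eps_1)(1+\tau_r(c))-1\bigr)W
+\bigl((1+\eps_2)(1+\tau_r(c))-1\bigr)V.
\]

(b) By Lemma~\ref{lem:one-step}, \(\abs{e_r}\leq\uu\abs{s_r}\), and hence
\(\abs{s_{r-1}}\leq(1+\uu)\abs{s_r}+\abs{\hat y_r}\).
Applying Lemma~\ref{lem:chain} to the first \(r-1\) updates, we find
\(\abs E\leq\tau_{r-1}\bigl(X+(1+\uu)\abs{s_r}\bigr)+\uu\abs{s_r}\).
Therefore
\[
\abs\Delta\leq\bigl((1+\eps_1)(1+\tau_{r-1})-1\bigr)W
+\bigl((1+\uu)(1+\eps_2)(1+\tau_{r-1})-1\bigr)V.
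\]

(c) We may take \(\eps_2=\tau_1\).
The two parts of~\eqref{eq:chain} give
\[
\abs E\leq W,\qquad\abs E\leq\tau_r\bigl(W+(1+\tau_1)V\bigr).
\]
Average these with weights \(1-\omega\) and
\(\omega=(1-\tau_1)/(1+\tau_1\tau_r)\), and insert the result
into~\eqref{eq:entry-basic}.
The coefficients of \(W\) and \(V\) are \(1-\omega(1-\tau_r)\) and
\(\tau_1+\omega\tau_r(1+\tau_1)\).
Both are equal to
\[
\frac{\tau_1+\tau_r}{1+\tau_1\tau_r}=\frac{f_1f_r-1}{f_1f_r+1}.
\]
By~\eqref{eq:gap}, \(f_1f_r=f_r+2\uu f_r\leq f_r+2g_r\leq f_{r+2}\), so this
number is at most \(\tau_{r+2}\).
\end{proof}

\section{Proofs for Section~\ref{sec:lu}}

\subsection{Proof of the modular bound}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a position in block \((i,j)\), and let \(h=\min\{i,j\}\).
Let \(s_0\), \(z\), \(V\), and \(W\) be the entries in this position of the
original block \(\Acal_{i,j}\) and of
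\[
\LL_{i,h}\UU_{h,j},\qquad
\abs{\LL_{i,h}}\abs{\UU_{h,j}},\qquad
\abs{\LL_{i,1:h-1}}\abs{\UU_{1:h-1,j}},
\]
respectively.
In Algorithm~\ref{alg:right}, the entry receives \(h-1\leq p-1\) updates, and we
let \(y_k\) be the entry of \(\LL_{i,k}\UU_{k,j}\).
In Algorithm~\ref{alg:left}, it receives no update if \(h=1\) and one update
otherwise, and we let \(y_1\) be the entry of
\(\LL_{i,1:h-1}\UU_{1:h-1,j}\).
Let \(\hat y_k\) be the corresponding computed values.
After its updates, the entry is passed to a panel factorization if \(i\geq j\)
and to a triangular solve if \(i<j\).

By Table~\ref{tab:kernels}, the hypotheses of Lemma~\ref{lem:entry} hold with
\(\eps_1=\epsprod\), \(\eps_2=\epsfin\), and at most \(r\) updates.
The numbers \(\Delta\) and \(W+V\) are the entries of \(\Lh\Uh-A\) and
\(\abs{\Lh}\abs{\Uh}\) in the chosen position.
Thus parts (a) and (b) of the lemma give~\eqref{eq:main}
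and~\eqref{eq:main-refined}.
\end{proof}

\subsection{Proof of optimality}
\label{app:optimal}

All our examples have the form
\begin{equation}
\label{eq:arrow}
A=\begin{bmatrix}I&x\\ \bm1^{\top}&a\end{bmatrix},
\qquad
\Lh=\begin{bmatrix}I&0\\ \bm1^{\top}&1\end{bmatrix},
\qquad
\Uh=\begin{bmatrix}I&\hat x\\ 0&s\end{bmatrix},
\end{equation}
where \(I\) has order \(n-1\), \(\bm1\) is the vector of ones, \(\hat x\geq0\),
and \(s>0\).
Partial pivoting needs no interchanges for such a matrix.
In both algorithms, the products used in the updates vanish outside position
\((n,n)\).
Evaluating~\eqref{eq:eta} in that position gives
\begin{equation}
\label{eq:arrow-eta}
1+\eta\geq\frac{a}{s+\bm1^{\top}\hat x}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Suppose that \(\lambda\in(0,1)\) and \(\lambda_0\in\F\) satisfy
\begin{equation}
\label{eq:lambda}
\fl(f_{k+1}-\lambda g_k)=f_k\quad\text{for all \(k\)},
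\qquad
\frac{\lambda}{1+\eps}\leq\lambda_0\leq\lambda.
\end{equation}
In~\eqref{eq:arrow}, take \(a=f_r\), \(s=1/(1+\eps)\), and
\[
x_{kn_b}=\lambda_0g_{r-k},\qquad
\hat x_{kn_b}=\frac{\lambda g_{r-k}}{1+\eps},\qquad 1\leq k\leq r,
\]
with all other entries of \(x\) and \(\hat x\) equal to zero.
Since the gaps are powers of two, \(A\in\F^{n\times n}\).

We check that kernels satisfying Table~\ref{tab:kernels} can return these
factors.
The first \(p-1\) panels are factorized exactly.
In the triangular solves \(\LL_{i,i}\) is the identity, and the only errors
satisfy \(0\leq x_{kn_b}-\hat x_{kn_b}\leq\eps\hat x_{kn_b}\)
by~\eqref{eq:lambda}.
In either algorithm, position \((n,n)\) receives exactly \(r\) updates, and the
exact product in the \(k\)th of them is \(\hat x_{kn_b}\).
Let the product kernel return \((1+\eps)\hat x_{kn_b}=\lambda g_{r-k}\).
By~\eqref{eq:lambda}, the entry then takes the values
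\(f_r,f_{r-1},\dotsc,f_0=1\).
The last panel factorization has a single error, namely \(1-s=\eps s\) in
position \((n,n)\), which is admissible.

Since \(g_0+\dotsb+g_{r-1}=f_r-1\), inequality~\eqref{eq:arrow-eta} becomes
\begin{equation}
\label{eq:lambda-eta}
1+\eta\geq\frac{(1+\eps)f_r}{1+\lambda(f_r-1)}.
\end{equation}
The right-hand side is continuous in \(\lambda\), and at \(\lambda=c/(1+c)\) it
equals \((1+\eps)(1+\tau_r(c))\).
In view of Theorem~\ref{thm:main}, it suffices to satisfy~\eqref{eq:lambda} with
\(\lambda\) equal or arbitrarily close to \(c/(1+c)\).

In the first case, take \(\lambda_0=1/2\) and let \(\lambda\) decrease to
\(1/2\).
If ties are broken toward zero, take \(\lambda=\lambda_0=1/2\), which is allowed
for every \(\eps\geq0\).
In the second case, take \(\lambda=\lambda_0=2^{-j}\) and let \(j\to\infty\).
In the third case, take \(\lambda=c/(1+c)\), and let \(\lambda_0\) be the
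largest element of \(\F\) not exceeding \(\lambda\).
Then \(\lambda\leq(1+2\uu)\lambda_0\leq(1+\eps)\lambda_0\) by~\eqref{eq:gap}.
Since \(c(1-\lambda)=\lambda\), rounding \(f_{k+1}-\lambda g_k\) to \(f_k\) is
consistent with~\eqref{eq:c-rounding}.
Rounding all other numbers to nearest defines the required \(c\)-rounding.
\end{proof}

\section{Proofs for Section~\ref{sec:kernels}}

\subsection{Proofs of the upper bounds}
\label{app:standard}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
Consider an entry of a matrix product with inner dimension \(k\), and let \(W\)
be the sum of the moduli of its \(k\) exact terms.
The multiplications contribute an error of at most \(\mu W\), and the moduli of
the computed terms add up to at most \((1+\mu)W\).
By Lemma~\ref{lem:chain}, with \(s_0\) the first computed term, the \(k-1\)
additions contribute at most \(\tau_{k-1}(1+\mu)W\).
Hence we may take
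\[
1+\epsprod=(1+\mu)(1+\tau_{k-1}),
\]
where \(k=n_b\) for Algorithm~\ref{alg:right} and \(k=n-n_b\geq n_b\) for
Algorithm~\ref{alg:left}.

In a panel factorization or a triangular solve, an entry receives at most
\(n_b-1\) updates by scalar products.
The result is either stored in \(\Uh\) or divided by a pivot.
In the first case let \(z\) be the stored entry, and in the second case let
\(z\) be the computed quotient times the pivot.
By~\eqref{eq:mu}, Lemma~\ref{lem:entry}(a) applies with \(V=\abs z\),
\(W=\sum_k\abs{y_k}\), and \(\eps_1=\eps_2=\mu\).
It gives
\[
1+\epsfin=(1+\mu)(1+\tau_{n_b-1}).
\]
The first inequalities in~\eqref{eq:standard-right}
and~\eqref{eq:standard-left} now follow from~\eqref{eq:main}, and the second
ones from~\eqref{eq:tau-linear}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
That \eqref{eq:mu} holds with \(\mu=\tau_1\) is known~\cite{JR2018}, and we
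include the short argument.
For multiplication it is Lemma~\ref{lem:chain} with \(r=1\) and \(s_0=0\).
For division with \(x\neq0\), after changing signs and scaling by a power of
two, we may assume \(y=f_k\) and \(1\leq x/y<2\).
If \(x=y\), there is no error.
Otherwise \(x/y\geq1+g_k/f_k>1+\uu\), so that \(\fl(x/y)\geq1+2\uu\).
The error is then at most \(\uu\leq\tau_1\fl(x/y)\).

The first statement follows from Corollary~\ref{cor:standard}, together with
\(\tau_k<1\), \(\tau_1<\uu\), and \((1+\tau_1)^2\leq1+2\uu\).

For the second statement, apply Lemma~\ref{lem:entry} to each entry as in
Appendix~\ref{app:main}.
Every entry other than \((n,n)\) receives at most \(n-2\) updates, and part (a)
with \(\eps_1=\eps_2=\tau_1<\uu\) gives the stated bound.
The entry \((n,n)\) receives \(n-1\) updates and needs no division, so part (b)
with \(\eps_1=\tau_1\) and \(\eps_2=0\) gives the same bound.
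This bound is less than \(1+2\uu\).
To see that it is at most \((n-1)\uu\), we need \((1+\uu)\tau_k\leq k\uu\) for
\(k=n-2\).
For \(k\leq1\) this is an equality.
For \(k\geq2\) it follows from~\eqref{eq:tau-quadratic}, because
\(\tau_k\geq\tau_2\geq\uu\).

For the third statement we have \(\eps_1=0\).
An entry on or above the diagonal has \(\eps_2=0\) and at most \(n-1\) updates,
so part (a) gives the constant \(\tau_{n-1}\).
An entry below the diagonal has \(\eps_2=\tau_1\) and at most \(n-2\) updates,
so part (c) gives the constant \(\tau_n\).
\end{proof}

\subsection{Proof of the lower bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put \(r=p-1\), \(b=n_b-1\), and \(\lambda=f_1/2=1/2+\uu\in\F\).
Since \(1/2<\lambda<1\), no ties occur in
\begin{equation}
\label{eq:moves}
\fl(f_{k+1}-\lambda g_k)=f_k,\qquad\fl(f_k+\lambda g_k)=f_{k+1}.
\end{equation}
We use matrices of the form~\eqref{eq:arrow}, and split \(x\) into \(r\) blocks
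of length \(n_b\) followed by a tail of length \(b\).
With standard kernels all multiplications and divisions are exact, and
\(\hat x=x\).
The number \(s\) is obtained from \(a\) by subtracting the recursively computed
sum of each block in turn, and then each entry of the tail in turn.

To prove~\eqref{eq:lower-1}, let \(h=r+b\) and \(a=f_h\).
Give \(x\) one nonzero entry in each block and \(b\) nonzero entries in the
tail, equal in order to \(\lambda g_{h-1},\dotsc,\lambda g_0\).
The block sums are exact, and \eqref{eq:moves} gives \(s=1\).
By~\eqref{eq:arrow-eta},
\[
\eta\geq\frac{(1-\lambda)(f_h-1)}{1+\lambda(f_h-1)}
\geq\frac{1-\lambda}{\lambda}\cdot\frac{f_h-1}{f_h+1}
=\frac{1-2\uu}{1+2\uu}\,\tau_h.
\]

To prove~\eqref{eq:lower-2}, let \(a=f_r\).
Take the \(k\)th block and the tail of \(x\) to be
\[
\frac{g_{r-k}}{2}\,\bigl(f_{1-b},\,\lambda g_{1-b},\dotsc,\lambda g_0\bigr)
\qquad\text{and}\qquad
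\bigl(\lambda g_{-1},\dotsc,\lambda g_{-b}\bigr),
\]
respectively, where both lists of gaps are empty if \(b=0\).
By the second relation in~\eqref{eq:moves}, scaled by a power of two, the
computed sum of the \(k\)th block is \(g_{r-k}f_1/2=\lambda g_{r-k}\).
By the first relation, the \(r\) updates take the entry \((n,n)\) from \(f_r\)
to \(1\), and the last panel factorization takes it to \(s=f_{-b}\).

Since \(1-\lambda\leq\lambda\) and \(f_{1-b}\leq f_1f_{-b}\), the exact sum of
the \(k\)th block is
\[
\frac{g_{r-k}}{2}\bigl(\lambda f_1+(1-\lambda)f_{1-b}\bigr)
\leq\lambda^2(1+f_{-b})\,g_{r-k}.
\]
The entries of the tail and \(s\) add up to
\(\lambda+(1-\lambda)f_{-b}\leq2\lambda^2(1+f_{-b})\).
Therefore
\[
s+\bm1^{\top}x\leq\lambda^2(1+f_{-b})(f_r+1).
\]
Substituting this into~\eqref{eq:arrow-eta}, and using
\(4\lambda^2=(1+2\uu)^2\) and \(1+\tau_r=2f_r/(f_r+1)\), we
obtain~\eqref{eq:lower-2}.
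\end{proof}

\end{document}
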